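# Infection Sources Identification Without a Deadline: An Additive Approximation Scheme for Undirected Cascades and a Constant Factor for Directed Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Given the set $V_I$ of nodes infected by a cascade, the Infection Sources Identification (ISI) problem asks for a source set, of any size, whose cascade has the smallest expected symmetric difference from $V_I$. The objective is not submodular, and the known approximation ratios for general graphs can be polynomial in the number $n$ of nodes.

We show that the problem is far more tractable when the cascade runs to completion. Under the Independent Cascade model on any undirected network, a randomized algorithm finds a set of cost at most $OPT+\eta$ in time polynomial in $n$ and $1/\eta$. On any directed network it achieves $\frac{e}{e-1}OPT+\eta$, and there the problem is APX-hard. For general triggering models we achieve $O(\log n/\log\log n)\,OPT+\eta$, and improving the order of this factor is NP-hard. The same upper bound holds for the Susceptible-Infected model when the age of the outbreak is geometrically distributed. These guarantees concern the value of the objective, not recovery of the true sources, and they do not cover a fixed finite deadline.

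## 1. Introduction

After a rumor or a virus has spread through a network, often the only record is the set $V_I$ of nodes it reached. One way to explain this record is to find sources whose cascade would reproduce it as closely as possible. Lappas et al. [1] measured closeness by the expected symmetric difference. Nguyen, Ghosh, Mayo and Dinh [2] dropped the requirement that the number of sources be known and called the resulting problem ISI.

Their algorithm SISI has ratio $2\Delta/(1-\epsilon)^2$, where $\Delta$ is the largest number of nodes of $V_I$ that can infect one node. This can be as large as $|V_I|$. They also ruled out a ratio of $2^{\log^{1-\epsilon}n}$ under a standard complexity assumption, which suggests that no small ratio is possible.

However, their reduction stops the cascade after one step. Their definition also allows the cascade to run until it ends, which is the usual meaning of the Independent Cascade (IC) model and the setting of [1, 3]. In that case a node that is likely to be infected can serve as a source in place of the nodes that infect it. We turn this observation into algorithms.

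Our algorithm guesses the probability with which an optimal source set infects each node of $V_I$. From the guess it builds a nested family of source sets, together with a convex function that lies below the cost of *every* source set. Either one of the nested sets is good, or the function shows how to improve the guess.

Our contributions are the following. All algorithms are randomized and have an additive error $\eta$ due to sampling.

- **Undirected IC.** The objective can be minimized to within $\eta$ in time polynomial in $n$ and $1/\eta$ (Theorem 3). This gives a $(1+\epsilon)$-approximation whenever $OPT\ge 1/\mathrm{poly}(n)$. It also proves the conjecture of Bulteau et al. [3, Conjecture 1] for undirected networks: sources outside $V_I$ never help.
- **Directed IC.** We obtain the ratio $e/(e-1)<1.582$ on every directed graph (Theorem 3). The problem is APX-hard (Theorem 1), so the undirected scheme does not extend unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
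- **Triggering models.** The best achievable ratio for this class is $\Theta(\log n/\log\log n)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorems 2 and 4). The upper bound also covers the Susceptible-Infected (SI) model with a geometrically distributed age.

**Related works.** One line of work estimates the true sources by likelihood or description length [4, 5]. A second line, to which this paper belongs, optimizes the symmetric difference. Lappas et al. [1] solve the budgeted problem on trees. Bulteau et al. [3] show that the IC problem without a budget is NP-hard, and that it is tractable when few arcs are random. They prove their conjecture for directed trees. Treating ISI as a covering problem leads to Positive-Negative Partial Set Cover and Red-Blue Set Cover, for which the known ratios are polynomial [6, 7]. To our knowledge, no subpolynomial ratio for ISI with random cascades on general graphs has been published.

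Our tools come from percolation. Kozma and Nitzan [8] conjectured that $\Pr[o\leftrightarrow b]\ge \Pr[o\leftrightarrow A]\min_{a\in A}\Pr[a\leftrightarrow b]$ in undirected graphs. This was proved in 2026; see [9, 10] for proofs and history. It has since been applied to adaptivity gaps in influence maximization [11]. The undirected scheme needs the linear structure behind that proof. Lemma 2 below is a reformulation of the cluster-column lemma of [9] and is not new. What we add is that it turns ISI into a convex problem.

The Kozma–Nitzan inequality fails in directed graphs. There we use a correlation inequality of van den Berg, Häggström and Kahn [12]. Our nested sets are analogous to the level sets in the Lovász extension [13], and the outer loop follows the round-or-cut paradigm [14].

**Organization.** Section 2 defines the problem and proves the hardness results. Section 3 presents the algorithm for the IC model, and Section 4 analyzes it. Section 5 treats triggering models and the SI model. Section 6 concludes.

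## 2. Models and Problem Definition

The network is a directed graph $G=(V,E)$ with $n$ nodes. The observed infected set is $V_I$, and $\bar V_I=V\setminus V_I$.

| Notation | Description |
|---|---|
| $p_S(v)$, $q_S(v)$ | Probability that $S$ infects $v$, and that it does not |
| $D(S)$ | Expected symmetric difference |
| $OPT$, $OPT_V$ | Minimum of $D(S)$ over $S\subseteq V_I$, and over $S\subseteq V$ |
| $\hat p,\hat q,\hat D,\hat h_j$ | Empirical versions of $p,q,D,h_j$ |
| $X_j$, $h_j$ | Prefix of a chain, and the increment $p_{X_j}-p_{X_{j-1}}$ |
| $\Vert z\Vert$ | Maximum norm of $z$ |

### 2.1 Infection Model

**Triggering models [15].** Each node independently draws a random *triggering set* of in-neighbors, which we assume can be sampled in polynomial time. Arcs from the triggering set to the node are *live*. A set $S$ infects $v$, written $S\to v$, if a live path, possibly of length zero, leads from $S$ to $v$. There is no deadline. The nodes that infect $v$ form its *reverse reachable (RR) set* [16].

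**Independent Cascade model.** This is the triggering model in which arcs are live independently, each with its own probability. The network is *undirected* if opposite arcs have equal probabilities. In that case the set infected by $S$ has the law of the union of the clusters meeting $S$ in bond percolation, because the cascade examines each edge in at most one direction.

**SI model with geometric age.** Arcs have independent geometric delays, and $\mathrm{dist}(S,v)$ is the smallest total delay of a path from $S$ to $v$. The age $\tau$ is independent of the delays, with $\Pr[\tau\ge t]=\rho^t$ for a given $\rho\in(0,1)$. Node $v$ is infected if $\mathrm{dist}(S,v)\le\tau$.

### 2.2 Problem Formulation

**Definition 1 (ISI [2]).** Given $G$, an infection model and $V_I$, find $S\subseteq V_I$ minimizing
$$D(S)=\sum_{u\in V_I}q_S(u)+\sum_{v\in\bar V_I}p_S(v).$$

Our algorithms return subsets of $V_I$. We compare them with the stronger benchmark $OPT_V\le OPT$, which allows sources anywhere, as in [3].

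### 2.3 Hardness and Inapproximability

The instances in both reductions have $OPT\ge1$, so a small additive error does not help on them.

**Theorem 1.** *There is a constant $c>1$ such that approximating ISI within $c$ is NP-hard under the directed IC model, even with arc probabilities in $\{1/2,1\}$.*

*Proof.* We reduce from Vertex Cover on a cubic graph $(V_0,E_0)$, which is APX-hard [17]. Let $\nu$ be the size of a minimum cover, so that $|E_0|\le3\nu$.

Create a node $s_x\in V_I$ for each $x\in V_0$. For each edge $xy$, create four copies of the following gadget, which is modelled on the directed counterexample to the inequality of [8].

- It has nodes $a,a'\in V_I$ and $o,o_1,o_2\in\bar V_I$.
- The arcs $(a,o)$ and $(a',o)$ have probability $1/2$.
- The arcs $(s_x,a)$, $(s_y,a')$ and the arcs from $o$ to $a,a',o_1,o_2$ have probability 1.

Call $a$ *started* if $a$ or $s_x$ is a source, and likewise for $a'$. The gadget costs $2$ if neither is started, $\frac32+\frac12=2$ if exactly one is, and $\frac94$ if both are.

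Let $I=\{x:s_x\in S\}$, and let $e(I)$ be the number of edges inside $I$. Then
$$D(S)\ge 8|E_0|+|V_0\setminus I|+e(I),$$
with equality when $S=\{s_x:x\in I\}$. Adding one endpoint of each edge inside $I$ to $V_0\setminus I$ gives a cover of size at most $D(S)-8|E_0|$.

Hence $OPT=8|E_0|+\nu\le25\nu$. A $(1+\epsilon)$-approximation for ISI therefore gives a $(1+25\epsilon)$-approximate cover. ∎

**Theorem 2.** *There is a constant $c>0$ such that approximating ISI within $c\log n/\log\log n$ is NP-hard for triggering models with explicitly listed triggering distributions.*

*Proof.* A Label Cover instance of size $N_0$ consists of a bipartite graph with edge set $E_0$, at most $N_0$ labels, and a set of allowed label pairs for each edge. It is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a $(\log N_0)^{-3}$ fraction of the edges [18].

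Take $N_0$ large, and put $r=\lceil\log_2N_0\rceil$ and $R=\lfloor r/(4\ln r)\rfloor$. We create the following nodes.

- Each edge and allowed pair gives a *pair node* in $V_I$, with an empty triggering set.
- Each vertex $x$ and label gives a *label node* in $\bar V_I$, triggered by all pair nodes that assign this label to $x$.
- Each edge $f$ gives a *gate* $b_f\in\bar V_I$, triggered by all pair nodes of $f$.
- Each edge $f$ also gives a complete binary tree of depth $r$, with leaves in $V_I$ and internal nodes in $\bar V_I$. An internal node is triggered by one uniformly random child. A leaf has triggering set $\{b_f\}$ with probability $1/R$. Otherwise its triggering set consists of its $r$ ancestors.

Let $n_0$ be the number of these nodes, and let $\mu=2^rn_0$. Give the label nodes of $x$ weight $\deg(x)\mu$, the roots weight $R\mu$, the leaves weight $R^2n_0$, and all other nodes weight 1. The leaves of one tree weigh $R^2\mu$ in total.

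A weight $w$ is realized by adding $w-1$ twins with the same observed state. Each twin is triggered by the node and always belongs to the node's triggering set. Selecting a twin is then equivalent to selecting the node. The final size $n$ is polynomial in $N_0$.

*Satisfiable instances.* Select the pair nodes of a satisfying labeling. Every gate is then infected.

A root is infected exactly when the leaf reached by following the random choices picks its gate. This has probability $1/R$.

Now consider a leaf that is triggered by its ancestors. Each ancestor picks the child off the path to this leaf with probability $1/2$, and then leads to a leaf that picks the gate with probability $1/R$. These events are independent for different ancestors. So the leaf is missed with probability at most $(1-\frac1{2R})^r\le R^{-2}$.

The root and leaves of each tree thus cost at most $2\mu$. The label nodes cost $2\mu|E_0|$, and the remaining nodes cost at most $n_0$. Hence $OPT\le5\mu|E_0|$.

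*Unsatisfiable instances.* Suppose that a gate is not infected and that a fraction $s$ of the leaves of its tree is selected. The root is infected with probability at least $s$, and each unselected leaf is missed with probability at least $1/R$. The tree therefore costs at least $sR\mu+(1-s)R\mu=R\mu$.

Assume that $D(S)\le R\mu|E_0|/2$. Then at least half of the gates are infected. Let $\Lambda_x$ be the set of infected labels of $x$. Since $\sum_x\deg(x)|\Lambda_x|\le R|E_0|/2$, at most a quarter of the edges $xy$ have $|\Lambda_x|+|\Lambda_y|>2R$.

So at least a quarter of the edges have an allowed pair in $\Lambda_x\times\Lambda_y$ and satisfy $|\Lambda_x||\Lambda_y|\le R^2$. Choosing labels at random from these sets satisfies an expected fraction of at least $1/(4R^2)>(\log N_0)^{-3}$. This is a contradiction.

The gap between the two cases is $R/10=\Omega(\log n/\log\log n)$. ∎

## 3. Sampling-based CHAIN Algorithm

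This section concerns the IC model. Put $\alpha=1$ for undirected networks and $\alpha=e/(e-1)$ otherwise.

**Outline.** The algorithm, called CHAIN, has three parts. It estimates all infection probabilities from one collection of samples (Section 3.1). It converts a guess $x\in[0,1]^{V_I}$ into nested source sets and a convex function $\ell$ (Section 3.2). It then improves the guess by subgradient steps (Section 3.3).

### 3.1 Sampling

Given $\eta,\delta\in(0,1)$, set
$$\zeta=\frac{\eta}{10n},\qquad \xi=\frac{\zeta^2}{32n},\qquad N=\Big\lceil\frac{n+\ln(2n/\delta)}{2\xi^2}\Big\rceil .$$
Sample $N$ independent live-arc graphs, and let $\hat p_S(v)$ be the fraction in which $S\to v$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,
$$|\hat p_S(v)-p_S(v)|\le\xi\qquad\text{for all }S\subseteq V,\ v\in V.\tag{1}$$
We assume (1) from now on. In particular, $|\hat D(S)-D(S)|\le n\xi$.

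### 3.2 Chains and Their Lower Bounds

A *chain* is a sequence $a_1,\dots,a_m$ of distinct nodes of $V_I$. Its prefixes are $X_j=\{a_1,\dots,a_j\}$, with $X_0=\emptyset$. Its increments are $h_j=p_{X_j}-p_{X_{j-1}}$, so $h_j(v)=\Pr[a_j\to v,\ X_{j-1}\not\to v]$. This event implies $X_{j-1}\not\to a_j$, and therefore
$$0\le h_j(v)\le h_j(a_j)=q_{X_{j-1}}(a_j),\qquad h_j(a_i)=0\ \text{ for }i<j.\tag{2}$$
The same relations hold for the empirical increments $\hat h_j$.

Suppose that all $h_j(a_j)$ are positive, and let $z$ be a vector defined on $X_m$ or a larger set. By (2), exactly one vector in the span of $h_1,\dots,h_m$ agrees with $z$ on $X_m$. We denote it by $\Pi z\in\mathbb R^V$. The operator $\hat\Pi$ is defined in the same way from the $\hat h_j$.

**Algorithm 1: Undirected round.** Input: $x\in[0,1]^{V_I}$.

1. Set $g=0\in\mathbb R^V$ and $j=1$.
2. While some $u\in V_I$ has $x(u)-g(u)>\zeta$:
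   - Among these nodes, let $a_j$ maximize $(x(u)-g(u))/\hat q_{X_{j-1}}(u)$. Call the maximum $\gamma_j$.
   - Add $\gamma_j\hat h_j$ to $g$, and increase $j$.
3. Return the chain and the function
$$\ell(z)=\sum_{u\in V_I}(1-z(u))+\sum_{v\in\bar V_I}\hat\Pi z(v).$$

**Algorithm 2: Directed round.** Input: $x\in[0,1]^{V_I}$.

1. Set $j=1$.
2. While some $u\in V_I$ has $\hat q_{X_{j-1}}(u)>1-x(u)$:
   - Among these nodes, let $a_j$ minimize $(1-x(u))/\hat q_{X_{j-1}}(u)$. Call the minimum $\theta_j$.
   - Increase $j$.
3. Return the chain and the function
$$\ell(z)=\sum_{u\in V_I}(1-z(u))+\sum_{j}\sum_{v\in\bar V_I}\hat h_j(v)\Big(1-\frac{1-z(a_j)}{\hat h_j(a_j)}\Big)_+ .$$

Both functions $\ell$ are convex.

### 3.3 CHAIN Approximation Algorithm

**Algorithm 3: CHAIN.**

1. Draw the samples. Set $T=\lceil 2n/\zeta\rceil^2$ and $x^1=0$.
2. For $t=1,\dots,T$:
   - Run the appropriate round on $x^t$, obtaining a chain and a function $\ell_t$.
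   - Take a subgradient $\nabla_t$ of $\ell_t$ at $x^t$.
   - Let $x^{t+1}$ be $x^t-\nabla_t/(2n\sqrt T)$, with each coordinate clipped to $[0,1]$.
3. Among all prefixes of all the chains, return a set $\hat S$ minimizing $\hat D$.

## 4. Algorithm Analysis

### 4.1 Approximation Guarantee

We show that each round has three properties.

- **(R1)** $\ell(p_S|_{V_I})\le D(S)+n\zeta$ for every $S\subseteq V$.
- **(R2)** Some prefix satisfies $\hat D(X_j)\le\alpha\,\ell(x)+n\zeta$.
- **(R3)** The subgradients of $\ell$ have entries of absolute value at most $2n$.

#### 4.1.1 Directed networks

**Lemma 1.** *In the IC model, every chain, every $S\subseteq V$ and every $v\in V$ satisfy*
$$p_S(v)\ge\sum_j h_j(v)\Big(1-\frac{q_S(a_j)}{h_j(a_j)}\Big)_+ ,$$
*where terms with $h_j(a_j)=0$ are read as zero.*

*Proof.* Fix $j$ with $h_j(a_j)>0$. Write $X=X_{j-1}$, $a=a_j$, $B=\{X\not\to a\}$ and $E_j=\{a\to v,\ X\not\to v\}$. Let $Y$ be the set infected by $X$.

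Given $B$, any two decreasing functions of $Y$ are nonnegatively correlated [12]. We recall the reason. Let $K$ be the RR set of $a$. Given $B$ and $K$, the set $Y$ is a fresh cascade from $X$ in $G-K$. Given $B$ and $Y$, the set $K$ is a fresh RR set in $G-Y$. Resample the two sets alternately from a fixed start. At every stage, $Y$ is increasing in the arc variables used to sample $Y$ and decreasing in those used to sample $K$. So Harris's inequality applies at every stage. If all arc probabilities are below 1, the process converges to the conditional law, since each step gives $K=\{a\}$ with probability bounded below. The general case follows by continuity.

Now condition on $Y$, with $a\notin Y$. No live arc leaves $Y$, and the arcs of $G-Y$ keep their law. The event $E_j$ says that $a$ reaches $v$ in $G-Y$. The event $\{S\to a\}$ says that $S\setminus Y$ reaches $a$ in $G-Y$.

Both events are increasing, so Harris's inequality shows that they are nonnegatively correlated given $Y$. Their conditional probabilities are decreasing functions of $Y$, so the two events are also nonnegatively correlated given $B$. Since $E_j\subseteq B$ and $\Pr[B]=h_j(a_j)$,
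$$\Pr[E_j,\ S\to a]\ge h_j(v)\Pr[S\to a\mid B]\ge h_j(v)\Big(1-\frac{q_S(a)}{h_j(a_j)}\Big)_+ .$$
The events $E_j\cap\{S\to a_j\}$ are disjoint, and each implies $S\to v$. Summing over $j$ proves the lemma. ∎

**Proposition 1.** *Algorithm 2 satisfies (R1)–(R3) with $\alpha=e/(e-1)$.*

*Proof.* For $d\ge0$, the function $(h,w)\mapsto h(1-d/w)_+$ has both partial derivatives in $[0,1]$ on the convex domain $0\le h\le w$. By (1) and (2), replacing $h_j$ by $\hat h_j$ therefore changes each term of Lemma 1 by at most $3\xi$. Since $3n^2\xi\le n\zeta$, summing over $v\in\bar V_I$ gives (R1). Property (R3) follows from $\hat h_j(v)\le\hat h_j(a_j)$.

For (R2), note that $\hat q_{X_j}$ decreases with $j$, so $0\le\theta_1\le\dots\le\theta_m<1$. For $\theta\in(0,1)$, let $S_\theta$ be the prefix $\{a_j:\theta_j\le\theta\}$. By the selection and stopping rules, every $u\in V_I$ satisfies $\hat q_{S_\theta}(u)\le(1-x(u))/\theta$. Hence
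$$\hat D(S_\theta)\le\frac1\theta\sum_{u\in V_I}(1-x(u))+\sum_{j:\theta_j\le\theta}\ \sum_{v\in\bar V_I}\hat h_j(v).$$
Integrating gives
$$\int_{1/e}^1\hat D(S_\theta)\,d\theta\le\sum_{u\in V_I}(1-x(u))+\sum_j(1-\theta_j)\sum_{v\in\bar V_I}\hat h_j(v)=\ell(x).$$
The interval has length $1-1/e$, so some prefix has $\hat D\le\frac e{e-1}\ell(x)$. ∎

#### 4.1.2 Undirected networks

Here Lemma 1 can be replaced by a bound that loses nothing in the rounding. The next lemma and its proof follow [9]; see also [10]. We include the proof for completeness.

**Lemma 2.** *In an undirected network, consider a chain with all $h_j(a_j)>0$. Then $\Pi p_S\le p_S$ for every $S\subseteq V$, and $\|\Pi z\|\le\|z\|$ for every $z$.*

*Proof.* We work with bond percolation. By continuity we may assume that all edge probabilities are below 1. Write $C_v$ for the cluster of $v$ and $C_X$ for the union of the clusters meeting $X$. A superscript $W$ denotes the same object after deleting the nodes of $W$.

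Let $\mathcal K_X$ be the set of vectors
$$f(v)=\mathbb E[F(C_v);\ v\not\leftrightarrow X],$$
where $F$ is a nonnegative increasing function on subsets of $V\setminus X$. This cone is finitely generated and hence closed. Its vectors are nonnegative and vanish on $X$. Also $p_S\in\mathcal K_\emptyset$.

Fix $a\notin X$, and put $B=\{a\not\leftrightarrow X\}$ and $h=p_{X\cup\{a\}}-p_X$. We claim that
$$\Gamma_F(v):=\Pr[B]\,\mathrm{Cov}\big(F(C_a),\mathbf 1\{v\in C_a\}\mid B\big)\quad\text{defines a vector in }\mathcal K_{X\cup\{a\}}.\tag{3}$$

For a fixed set $Y\supseteq X$ avoiding $a$, let $\bar F(Y)=\mathbb EF(C_a^Y)$. Define $(PF)(C)=\mathbb E\bar F(C_X^C)$. Under the condition $B$, the Markov operator $P$ resamples $C_X$ given $C_a$, and then $C_a$ given $C_X$. It preserves nonnegative increasing functions. Each step lands on $\{a\}$ with probability bounded below, so $P^iF$ converges to a constant.

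The law of total covariance, conditioning on $C_X$, gives $\Gamma_F=\Gamma_{PF}+\Delta_F$, where
$$\Delta_F(v)=\mathbb E\big[\mathbf 1_B\,\big(\bar F(C_X)-F(C_a)\big);\ v\notin C_X\cup C_a\big].$$
Conditioning on $C_v=W$ shows that $\Delta_F(v)=\mathbb E[J(C_v);\ v\not\leftrightarrow X\cup\{a\}]$, with
$$J(W)=\mathbb E\big[\mathbf 1\{a\notin Y_W\}\big(F(C_a^{Y_W})-F(C_a^W)\big)\big],\qquad Y_W=C_X^W .$$
Here all clusters are taken in one configuration on $G$. This is legitimate because, given $Y_W$, the edges disjoint from $Y_W$ keep their law.

When $a\notin Y_W$, we have $C_a^W\subseteq C_a^{Y_W}$, so the integrand is nonnegative. As $W$ grows, $Y_W$ and $C_a^W$ shrink, while $C_a^{Y_W}$ and the indicator grow. So $J$ is nonnegative and increasing, and $\Delta_F\in\mathcal K_{X\cup\{a\}}$. Since $\Gamma_F=\sum_{i\ge0}\Delta_{P^iF}$, claim (3) follows.

For $f\in\mathcal K_X$ as above, splitting according to whether $v\leftrightarrow a$ gives
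$$f(v)-\frac{f(a)}{h(a)}h(v)=\mathbb E[F(C_v);\ v\not\leftrightarrow X\cup\{a\}]+\Gamma_F(v).$$
The right side is a vector in $\mathcal K_{X\cup\{a\}}$. Iterating along the chain, every $f\in\mathcal K_{X_j}$ satisfies $f-\Pi f\in\mathcal K_{X_m}$, and hence $\Pi f\le f$. Taking $f=p_S$ proves the first assertion.

For the second, let $e_a$ be the unit vector at $a$. With $F(C)=\mathbf 1\{|C|\ge2\}$ we get
$$\Gamma_F=\Pr[C_a=\{a\}\mid B]\,(h-h(a)e_a).$$
Thus $f=h_j-h_j(a_j)e_{a_j}$ lies in $\mathcal K_{X_j}$, and $\Pi f\le f$ gives $\Pi e_{a_j}\ge0$. So $\Pi$ has nonnegative entries. Finally, $\Pi\mathbf 1=\sum_jh_j=p_{X_m}\le\mathbf 1$. ∎

**Proposition 2.** *In an undirected network, Algorithm 1 satisfies (R1)–(R3) with $\alpha=1$.*

*Proof.* **The chain.** Call $u$ *eligible* if $x(u)-g(u)>\zeta$. Since $g$ increases, the eligible set only shrinks. Put $\gamma_0=1$. We claim that after step $j$, every eligible $u$ satisfies
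$$x(u)-g(u)\le\gamma_j\,\hat q_{X_j}(u).$$
This is clear for $j=0$. Before step $j$, the choice of $\gamma_j$ gives $x(u)-g(u)\le\gamma_j\hat q_{X_{j-1}}(u)$. Subtracting $\gamma_j\hat h_j(u)$ from both sides proves the claim.

It follows that all denominators in the algorithm exceed $\zeta$, that $\hat h_j(a_j)>\zeta$, and that $1\ge\gamma_1\ge\dots\ge\gamma_m>0$. After step $j$ we have $g(a_j)=x(a_j)$, and by (2) this value never changes. So the nodes $a_j$ are distinct, and the final vector is $g=\hat\Pi x$.

**Property (R2).** With $\gamma_{m+1}=0$, we can write
$$g=\sum_{j=0}^m(\gamma_j-\gamma_{j+1})\,\hat p_{X_j},$$
which is a convex combination. Since $g\ge x-\zeta$ on $V_I$,
$$\min_j\hat D(X_j)\le\sum_{u\in V_I}(1-g(u))+\sum_{v\in\bar V_I}g(v)\le\ell(x)+n\zeta .$$

**Stability.** We show that
$$\|\hat\Pi z-\Pi z\|\le\zeta\|z\|.\tag{4}$$
By (1), $h_j(a_j)\ge\zeta/2$. Write $\hat\Pi z=\sum_jc_j\hat h_j$, and put $f=\sum_jc_jh_j$ and $c=\max_j|c_j|$. Then $\|f-\hat\Pi z\|\le2n\xi c$.

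Let $\Pi_{j-1}$ be the operator of the chain $a_1,\dots,a_{j-1}$. By (2),
$$c_jh_j(a_j)=f(a_j)-\Pi_{j-1}f(a_j).$$
Lemma 2 bounds the right side in absolute value by $2\max_i|f(a_i)|$. Therefore $c\le\frac4\zeta(\|z\|+2n\xi c)$, which gives $c\le8\|z\|/\zeta$.

Since $\Pi f=f$ and $\Pi\hat\Pi z=\Pi z$,
$$\|\hat\Pi z-\Pi z\|\le\|\hat\Pi z-f\|+\|\Pi(f-\hat\Pi z)\|\le4n\xi c\le\zeta\|z\|.$$

**Properties (R1) and (R3).** By (4) and Lemma 2, $\hat\Pi p_S(v)\le p_S(v)+\zeta$. Summing over $\bar V_I$ gives (R1). Also $\|\hat\Pi e_u\|\le1+\zeta$ for every $u\in V_I$, which gives (R3). ∎

#### 4.1.3 The main theorem

**Theorem 3.** *Under the IC model without a deadline, CHAIN runs in time polynomial in the input size, $1/\eta$ and $\log(1/\delta)$. With probability at least $1-\delta$, it returns $\hat S\subseteq V_I$ with*
$$D(\hat S)\le OPT_V+\eta\quad\text{on undirected networks},$$
$$D(\hat S)\le\frac e{e-1}\,OPT_V+\eta\quad\text{on directed networks}.$$

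*Proof.* Let $S^*$ attain $OPT_V$, and put $z=p_{S^*}|_{V_I}$. We use the standard analysis of online gradient descent [19]. With step size $s=1/(2n\sqrt T)$, convexity and the fact that clipping does not increase Euclidean distances give
$$\ell_t(x^t)-\ell_t(z)\le\frac{|x^t-z|_2^2-|x^{t+1}-z|_2^2}{2s}+\frac s2|\nabla_t|_2^2 .$$
We have $|x^1-z|_2^2\le n$, and (R3) gives $|\nabla_t|_2^2\le4n^3$. So the average of the left side over $t$ is at most $2n^2/\sqrt T\le n\zeta$. Rounding the iterates to $O(\log(n/\eta))$ bits adds at most another $n\zeta$.

By (R1), some $t$ therefore has $\ell_t(x^t)\le OPT_V+3n\zeta$. By (R2) and (1),
$$D(\hat S)\le\alpha(OPT_V+3n\zeta)+n\zeta+n\xi\le\alpha\,OPT_V+\eta .$$
The running time is bounded in Section 4.2. ∎

Letting $\eta\to0$ gives a structural consequence.

**Corollary 1.** *Under the IC model without a deadline, $OPT=OPT_V$ on undirected networks, and $OPT\le\frac e{e-1}OPT_V$ on all networks.*

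The first assertion is Conjecture 1 of [3] for symmetric arc probabilities.

### 4.2 Time Complexity

CHAIN draws $N=O\big(n^6\eta^{-4}(n+\log(1/\delta))\big)$ samples and performs $T=O(n^4/\eta^2)$ rounds. A round has at most $n$ steps, and each step needs one graph search per sample. An undirected round also solves a triangular system of order at most $n$, whose entries are multiples of $1/N$. All numbers have polynomial bit length. We have not optimized these exponents.

## 5. Triggering Models and the SI Model

Section 4 relies on the independence of arcs, and Theorem 2 shows that some such assumption is needed for a constant ratio. We now match that lower bound. Throughout this section, $L=1+\ln n$.

### 5.1 Replacing Sources by the Nodes They Infect

**Lemma 3.** *In any triggering model, suppose that $q_S(a)\le\epsilon$ for all $a\in A$, where $0<\epsilon<1/2$. Then every node $v$ satisfies*
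$$p_A(v)\le\Big(1+\frac{4L}{\ln(1/(2\epsilon))}\Big)p_S(v).$$

*Proof.* **Exploration.** We explore the RR set of $v$, starting from $W_0=\emptyset$. At each step we add one new node that is either $v$ or a member of a revealed triggering set, and we reveal its triggering set. If there is no such node, we do nothing.

Let $W_t$ be the explored set and $\mathcal F_t$ the information after $t$ steps. Then $W_{t+1}$ is determined by $\mathcal F_t$, and $W_n$ is the RR set of $v$.

Put $B=\{S\not\to v\}$ and $H=\{W_n\cap A\ne\emptyset\}$. If $\Pr[B\cap H]=0$, there is nothing to prove. Otherwise, let $\tilde P$ and $\tilde{\mathbb E}$ denote probability and expectation given $B$, and put
$$b_t=\Pr[B\mid\mathcal F_t],\qquad\varphi_t=-\ln b_t .$$
Since $\tilde{\mathbb E}[1/b_{t+1}\mid\mathcal F_t]\le1/b_t$, Jensen's inequality shows that $\varphi_t$ is a nonnegative $\tilde P$-supermartingale.

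**A potential for each $a\in A$.** Let $N_a(W)$ be the event that no live path from $S$ to $a$ avoids $W$, and let $g_a(W)$ be its probability. This event depends only on the triggering sets of nodes outside $W$, so $\Pr[N_a(W_t)\mid\mathcal F_t]=g_a(W_t)$. Define
$$\Phi_t(a)=\ln\frac{1+\epsilon}{g_a(W_t)+\epsilon}.$$
This sequence is nonincreasing, and $\Phi_{t+1}(a)$ is determined by $\mathcal F_t$. Moreover $\Phi_0(a)\ge\ln(1/(2\epsilon))$, and $\Phi_n(a)=0$ when $a\in W_n$.

On $B$, no live path from $S$ meets $W_n$. Thus $B\cap N_a(W_n)\subseteq N_a(W_t)$, and
$$g_a(W_t)\ge\mathbb E[b_n\,g_a(W_n)\mid\mathcal F_t]=b_t\,\tilde{\mathbb E}[g_a(W_n)\mid\mathcal F_t].\tag{5}$$
Adding $\epsilon\ge b_t\epsilon$ and applying Jensen's inequality gives
$$\tilde{\mathbb E}[\Phi_t(a)-\Phi_n(a)\mid\mathcal F_t]\le\varphi_t.\tag{6}$$

**Selecting a node of $A$.** Partition $H$ into events $H_a\subseteq\{a\in W_n\}$, for $a\in A$. Let $Q=\tilde P(\cdot\mid H)$, and put
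$$Y_t=\sum_{a\in A}\max_{s\le t}Q(H_a\mid\mathcal F_s),$$
where conditional probabilities on $Q$-null histories are taken to be zero.

By Doob's maximal inequality, a $[0,1]$-valued martingale of mean $\pi$ has expected maximum at most $\pi(1+\ln(1/\pi))$. Hence $\mathbb E_QY_n\le1+\ln|A|\le L$. By Markov's inequality, the events $H_a'=H_a\cap\{Y_n\le2L\}$ have total $\tilde P$-probability at least $\tilde P(H)/2$.

Define
$$M_t(a)=\tilde P(H'_a\mid\mathcal F_t),\qquad M_t^*(a)=\max_{s\le t}M_s(a),\qquad Z_t=\sum_{a\in A}M^*_t(a),$$
with $M^*_{-1}=0$ and $Z_{-1}=0$. We have $M_t(a)\le Q(H_a\mid\mathcal F_t)$, and $M_t(a)=0$ once $Y_t>2L$. Therefore $Z_t\le2L$ always.

**Combining the estimates.** We drop the argument $a$ and sum over $0\le t<n$. Since $\Phi_n=0$ on $H_a'$, and $\Phi_t-\Phi_{t+1}\ge0$ is determined by $\mathcal F_t$,
$$\begin{aligned}\tilde P(H_a')\,\Phi_0&=\tilde{\mathbb E}\sum_tM_t(\Phi_t-\Phi_{t+1})\le\tilde{\mathbb E}\sum_tM^*_t(\Phi_t-\Phi_{t+1})\\&=\tilde{\mathbb E}\sum_t(M_t^*-M^*_{t-1})(\Phi_t-\Phi_n)\le\tilde{\mathbb E}\sum_t(M_t^*-M^*_{t-1})\varphi_t .\end{aligned}$$
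The last step uses (6).

Now sum over $a$, and let $\sigma(y)=\min\{t:Z_t>y\}$. By optional stopping,
$$\frac{\tilde P(H)}2\ln\frac1{2\epsilon}\le\tilde{\mathbb E}\sum_t(Z_t-Z_{t-1})\varphi_t=\int_0^{2L}\tilde{\mathbb E}[\varphi_{\sigma(y)};\ \sigma(y)<n]\,dy\le2L\varphi_0 .$$
Finally, $p_A(v)\le p_S(v)+b_0\tilde P(H)$ and $b_0\varphi_0\le1-b_0=p_S(v)$. The lemma follows. ∎

**Lemma 4.** *In the SI model with geometric age, suppose that $q_S(a)\le\epsilon$ for all $a\in A$, where $0<\epsilon<1/4$. Then every node $v$ satisfies*
$$p_A(v)\le2C\,p_S(v),\qquad\text{where } C=1+\frac{4L}{\ln(1/(4\epsilon))}.$$

*Proof.* In this model $p_S(v)=\mathbb E\rho^{\mathrm{dist}(S,v)}$. Let $t_2$ be the largest integer with $\rho^{t_2}\ge1/2$. Then $\Pr[\mathrm{dist}(S,a)>t_2]\le2\epsilon$ for all $a\in A$.

Fix $t_1\ge0$. We repeat the proof of Lemma 3, with $2\epsilon$ in place of $\epsilon$ and three changes.

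- Explore the nodes $w$ with $\mathrm{dist}(w,v)\le t_1$ in Dijkstra order, revealing the delays of their incoming arcs.
- Take $B=\{\mathrm{dist}(S,v)>t_1+t_2\}$.
- Let $N_a(W)$ say that no path from $S$ to $a$ of total delay at most $t_2$ avoids $W$.

On $B$, no path from $S$ of total delay at most $t_2$ meets $W_n$. So $B\cap N_a(W_n)\subseteq N_a(W_t)$ still holds.

The event $B$ is no longer determined by $\mathcal F_n$. However, given $\mathcal F_n$, both $B$ and $N_a(W_n)$ are increasing in the unrevealed delays. Harris's inequality gives $\Pr[B\cap N_a(W_n)\mid\mathcal F_n]\ge b_ng_a(W_n)$, so (5) holds. The rest of the proof is unchanged and yields
$$\Pr[\mathrm{dist}(A,v)\le t_1]\le C\Pr[\mathrm{dist}(S,v)\le t_1+t_2].$$
Averaging over $t_1$ with the law of $\tau$ gives
$$p_A(v)\le C\,\mathbb E\rho^{(\mathrm{dist}(S,v)-t_2)_+}\le2C\,p_S(v).\qquad∎$$

### 5.2 A Minimum-Cut Algorithm

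**Theorem 4.** *For every triggering model without a deadline, and for the SI model with geometric age, there is an algorithm running in time polynomial in the input size, $1/\eta$ and $\log(1/\delta)$ that returns $\hat S\subseteq V_I$ with*
$$D(\hat S)\le O\Big(\frac{\log n}{\log\log n}\Big)OPT_V+\eta$$
*with probability at least $1-\delta$.*

*Proof.* Draw $N$ samples of the model so that (1) holds. For the SI model, a sample consists of the delays and the age. Let $\hat S$ minimize
$$\Psi(U)=|V_I\setminus U|+\sum_{v\in\bar V_I}\hat p_U(v)\qquad\text{over }U\subseteq V_I .$$
This is a minimum cut problem, like the closure problem that arises for deterministic cascades [3]. The flow network has the following arcs.

- The source is joined to each $u\in V_I$ with capacity 1.
- For each sample and each $v\in\bar V_I$, a new node is joined to the sink with capacity $1/N$.
- Each $u\in V_I$ that infects $v$ in that sample is joined to this new node with infinite capacity.

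Let $S^*$ attain $OPT_V$. Put $\epsilon=\min(1/8,L^{-1/2})$ and $A=\{u\in V_I:q_{S^*}(u)\le\epsilon\}$. Then
$$|V_I\setminus A|\le\frac1\epsilon\sum_{u\in V_I}q_{S^*}(u).$$
Lemma 3 or Lemma 4 gives $p_A(v)\le O(\log n/\log\log n)\,p_{S^*}(v)$ for every $v$. Since $1/\epsilon=O(\sqrt{\log n})$,
$$D(\hat S)\le\Psi(\hat S)+n\xi\le\Psi(A)+n\xi\le O\Big(\frac{\log n}{\log\log n}\Big)OPT_V+2n\xi .$$
As $2n\xi\le\eta$, the proof is complete. ∎

## 6. Discussion and Conclusion

The strong inapproximability of ISI shown in [2] depends on a fixed deadline. Without one, and up to an additive sampling error, the problem can be solved optimally on undirected IC networks and within $e/(e-1)$ on directed ones. For general triggering models the threshold has order $\log n/\log\log n$.

*Incomplete observation.* Our lower bounds on $p_S(v)$ hold separately for each node $v$. If some states are unobserved, those nodes can be dropped from the objective. Theorems 3 and 4 then remain valid, and the benchmark may use unobserved nodes as sources.

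*Limitations.* A set that explains the snapshot well need not be the set that caused it, and we do not bound the number of sources returned. The running times are high-degree polynomials, and we report no experiments.

*Open questions.* The best ratio for the directed IC model lies between the constant of Theorem 1 and $e/(e-1)$. For directed networks, the conjecture of [3] remains open beyond the factor in Corollary 1.
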